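# The Price of Confidence in Conditional Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Hoeven, Zhivotovskiy and Cesa-Bianchi obtain high-probability risk bounds for generalized linear models by smoothing a sequential predictor. The smoothing multiplies $\log(1/\delta)$ by a logarithm of the sample size. We determine how far this can be improved for the Gaussian linear model over a ball, by finding the minimax excess risk up to absolute constants, jointly in the dimension, radius, sample size and confidence level. For fixed dimension and radius, every logarithm of the sample size can be removed. However, $\log(1/\delta)$ must be multiplied by the logarithm of the radius, so no estimator satisfies the bound previously stated for this model. Misspecification, which costs a constant factor at constant confidence, can cost a factor $\sqrt{\log d}$ at high confidence. We also find the optimal rate for estimators that do not know $\delta$. Finally, under an assumption on random XOR formulas, no polynomial-time estimator attains the corresponding high-probability bound for logistic regression.

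## 1 Introduction

Under the logarithmic loss, an estimator that may predict outside the reference class can compete with that class under almost no assumptions on the data. Classical examples of such *improper* estimators are progressive mixtures [2, 4], and the regret bounds of Kakade and Ng [14] make them applicable to generalized linear models. These guarantees hold in expectation. Since the excess risk of an improper estimator can be negative, they say little about deviations, as Audibert [1] showed.

Consider the Gaussian linear model in dimension $d$, with covariates of norm at most $1$, parameters of norm at most $B$, and $T$ observations. Mourtada and Gaïffas [16] proved an expected excess risk bound of order $d\log(2+B/\sqrt d)/T$ and asked about high-probability guarantees. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [13] addressed this question by running exponential weights on shifted losses, after mixing every density with a fixed reference density. For both the Gaussian and the logistic model, they state that with probability at least $1-\delta$ the excess risk is at most a constant times

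$$
\frac{d\log(B\sqrt T/d)+\log(T/d)\log(1/\delta)}{T}. \tag{1}
$$

We call the factor multiplying $\log(1/\delta)/T$ the *price of confidence*. In (1) it comes from the reference density, and we ask what it should be.

For distributions on $d$ points, Mourtada [15] showed that the optimal price is $\log d$, and that estimators which do not know $\delta$ pay $\log\log(1/\delta)$. See also [12], and [6] for mixtures. These results assume that the model is correct. We know of no matching bounds for Gaussian regression, with or without that assumption.

Write $L=\log(1/\delta)$ and

$$
D=\min\Big\{d\log\Big(e+\frac{B^2}{d}\Big),\,B\sqrt T\Big\},\qquad d_\delta=\min\Big\{d,\frac TL\Big\},
$$

$$
\gamma(z)=\min\Big\{\log(e+z),\,B\sqrt{\log(e+z)}\Big\}.
$$

For $B\ge1$, $\delta\le1/8$ and $T\ge\max\{d,L\}$, we prove that the optimal excess risk is of order $(D+L\cdot\text{price})/T$, with the following prices.

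| Setting | Price of confidence |
|---|---|
| Correct model, $\delta$ known | $\log(eB)+\min\{\log(e+d_\delta),B^2\}$ |
| Arbitrary distribution, $\delta$ known | $\log(eB)+\gamma(d_\delta)$ |
| Arbitrary distribution, one estimator for all $\delta$ | $\log(eB)+\gamma(L)$ |

For fixed $d$ and $B$, both logarithms of $T$ in (1) are therefore unnecessary. For very large $B$, the Gaussian version of (1) cannot hold. For $B=1$, the three prices are of order $1$, $\sqrt{\log(e+d_\delta)}$ and $\sqrt{\log\log(1/\delta)}$, so the three problems are different. One principle explains both the upper and the lower bounds.

> A confident estimator must reserve mass for outcomes that the sample did not show. It cannot afford to alter a Gaussian prediction within about $\sqrt{\log d_\delta}$ standard deviations of its mean. A misspecified distribution can place its unseen outcomes at the edge of this range.

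Section 2 introduces the setting. Section 3 proves the upper bound, and Section 4 proves the lower bounds and derives the table. Section 5 turns to logistic regression, where we give a computational obstruction to (1).

## 2 Notation and preliminaries

Let $\phi$ be the standard normal density, $\phi_b=\phi(\cdot-b)$, and $p_\theta(y|x)=\phi(y-\theta^\top x)$. Let $\Theta_B$ be the Euclidean ball of radius $B$ in $\mathbb R^d$. The setting of [13, Example 2] reduces to ours by rescaling, with $B=\sqrt2\,rb$.

The class $\mathcal P$ consists of all distributions of $(X,Y)$ with $\|X\|\le1$ and $\mathbb EY^2<\infty$. The moment condition only makes risks finite, and no bound depends on it. The subclass $\mathcal P_0$ consists of the distributions under which $Y$ given $X$ has density $p_\theta$ for some $\theta\in\Theta_B$.

Let $\theta^\star$ minimize $\mathbb E(Y-\theta^\top X)^2$ over $\Theta_B$, and put $p^\star=p_{\theta^\star}$ and $\Sigma=\mathbb EXX^\top$. The *excess risk* of a conditional density $q$ is

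$$
\mathcal E(q)=\mathcal E_P(q)=\mathbb E\log\frac{p^\star(Y|X)}{q(Y|X)}.
$$

For $\mathcal Q\subseteq\mathcal P$, let $\mathfrak M(\mathcal Q)$ be the infimum of all $\varepsilon$ for which some estimator $\hat p$, based on $T$ i.i.d. observations, satisfies $\Pr(\mathcal E_P(\hat p)>\varepsilon)\le\delta$ for every $P\in\mathcal Q$. Estimators may be randomized.

Until Section 5 we assume $B\ge1$, $\delta\le1/8$ and $T\ge\max\{d,L\}$. Then $D\ge\sqrt d\ge\log d$ and $D\gtrsim\log(eB)$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to absolute constants. The map $\lambda\mapsto\min\{\lambda,B\sqrt\lambda\}$ is increasing and $1$-Lipschitz, so

$$
\gamma(kz)\le\gamma(z)+\log k\qquad\text{for } k\ge1. \tag{2}
$$

The Hellinger distance is defined by $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2\in[0,1]$. We write $h_x$ for the distance between two conditional densities at $x$. We use the standard facts

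$$
\mathrm{TV}\le\sqrt2\,h,\qquad 2h^2\le\mathrm{KL},\qquad h^2(\phi_a,\phi_b)=1-e^{-(a-b)^2/8},
$$

and, for every event $E$,

$$
\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2. \tag{3}
$$

The function $\gamma$ enters through the following lemma. It bounds the mass that must be added to a Gaussian density in order to dominate multiples of its translates.

**Lemma 1.** *Let $\Psi(\xi)=\xi^2\exp(-(|\xi|-2B)_+^2/4)$. Then $\int\Psi\le50B^3$. Moreover, for $|g|\le2B$, $z\ge0$ and $0<\kappa\le1$,*

$$
\Big(\kappa e^{-8\gamma(z)}\phi(\xi-g)-\phi(\xi)\Big)_+\le\frac{\kappa g^2}{1+z}\,\Psi(\xi)\qquad\text{for all }\xi\in\mathbb R.
$$

*Proof.* The integral equals $\frac{16}3B^3+8\sqrt\pi B^2+16B+4\sqrt\pi\le50B^3$.

If the left-hand side of the inequality is positive, then $|g\xi|>8\gamma(z)\ge1$. Put $r=(|\xi|-2B)_+$ and $\lambda=\log(e+z)$. Since $\phi(\xi-g)\le e^{-r^2/2}\le g^2\xi^2e^{-r^2/2}$, it suffices to show that $8\gamma(z)+r^2/4\ge\lambda$.

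If $\lambda\le B^2$, this holds because $\gamma(z)=\lambda$. Otherwise $\gamma(z)=B\sqrt\lambda$, so $|\xi|>4\sqrt\lambda$ and $r\ge2\sqrt\lambda$. ∎

## 3 Online to batch with adaptive smoothing

Our estimator has a parameter $s$, which sets its smoothing budget.

**Theorem 1.** *Fix $s\ge1$, and let $\Gamma_u=\log(eB)+\gamma(\min\{du,T\}/s)$. There is an estimator $\hat p$, depending only on $d,B,T,s$, with the following property. For every $P\in\mathcal P$ and every $\delta$ with $L\ge s$, with probability at least $1-\delta$,*

$$
\mathcal E(\hat p)\lesssim\frac{D+L\,\Gamma_L}{T}.
$$

**Technical overview.** The estimator works in stages, each of which halves the excess risk up to a statistical error. A stage smooths the current density according to the uncertainty at each covariate, builds a prior localized near that density, and runs the shifted exponential weights of [13].

Smoothing and localization both incur an error proportional to the squared Hellinger distance from the current density to $p^\star$. Under misspecification this distance need not be small. We cancel the error by taking Hellinger midpoints as experts, since they gain a multiple of the squared distance for every value of the label.

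Several ingredients have precedents. Localized priors are due to Catoni [5], and Hellinger arcs appear in Birgé's tests [3]. The gain from midpoints underlies Audibert's star estimator [1]. A prior built from an initial part of the sample is used for discrete distributions in [13].

### 3.1 A one-sided conversion

Let $(f_\theta)$ be positive, uniformly bounded conditional densities, and let $\pi$ be a prior. On $n$ observations, the algorithm of [13] computes

$$
\pi_t(d\theta)\propto\pi(d\theta)\prod_{k<t}(f_\theta+\hat p_k)(Y_k|X_k),\qquad \hat p_t=\int f_\theta\,\pi_t(d\theta),\qquad \bar p=\frac1n\sum_{t=1}^n\hat p_t.
$$

Gaussian likelihood ratios are unbounded, so we need a version of [13, Theorem 1] that assumes only a one-sided bound.

**Lemma 2.** *Fix a distribution $Q$ and $m\ge0$. Let $f>0$ be a function with integrable logarithm such that, pointwise, $\log f\le\mathbb E_{\theta\sim Q}\log f_\theta$ and $f\le e^m\inf_\theta f_\theta$. Then, with probability at least $1-e^{-u}$,*

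$$
\mathbb E\log\frac{f(Y|X)}{\bar p(Y|X)}\le\frac{2\,\mathrm{KL}(Q\|\pi)+2(1+m)u}{n}.
$$

*Proof.* Let $\psi(r)=\log\frac{1+e^r}2$ and $r_t=\log(f/\hat p_t)(Y_t|X_t)$, so that $r_t\le m$. The definition of $\hat p_t$ gives

$$
\int\prod_{t=1}^n\frac{f_\theta+\hat p_t}{2\hat p_t}(Y_t|X_t)\,\pi(d\theta)=1.
$$

Since $\psi$ is convex and increasing, the Donsker–Varadhan and Jensen inequalities imply $\sum_t\psi(r_t)\le\mathrm{KL}(Q\|\pi)$.

Let $\eta=1/(1+m)$ and $F(z)=\eta\psi(2z)+\log(1-\eta z)$ for $z\le m/2$. Then $F(0)=0$ and

$$
F'(z)=\eta\Big(\tanh z-\frac z{1+m-z}\Big).
$$

We have $|\tanh z|\ge|z|/(1+|z|)$ and $1+m-z\ge1+|z|$, so $zF'(z)\ge0$. Hence $F\ge0$, that is, $e^{-\eta\psi(r)}\le1-\eta r/2$ for all $r\le m$.

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ observations. The last inequality shows that

$$
\exp\Big(\eta\sum_{t\le k}\big(\tfrac12\mathbb E_{t-1}r_t-\psi(r_t)\big)\Big)
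$$

is a supermartingale in $k$. By Markov's inequality, $\sum_t\mathbb E_{t-1}r_t\le2\,\mathrm{KL}(Q\|\pi)+2u/\eta$ with probability at least $1-e^{-u}$. Jensen's inequality applied to $\bar p$ finishes the proof. ∎

### 3.2 Smoothing

Fix a positive, bounded conditional density $q$ with finite risk, and draw $n\le T$ covariates $X_1,\dots,X_n$. The number $u\ge s$ below appears only in the analysis. Put

$$
H=\mathbb E\,h_X^2(q,p^\star),\qquad S=\sum_{i=1}^nh_{X_i}^2(q,p^\star),\qquad G=\sum_{i=1}^nX_iX_i^\top,\qquad\tau=8(u+\log d).
$$

By Lemma 7 in the Appendix, with probability at least $1-2e^{-u}$,

$$
S\le2nH+u\qquad\text{and}\qquad n\Sigma\preceq2(G+\tau I). \tag{4}
$$

Let $a(x)$ be the median of $q(\cdot|x)$, clipped to $[-B,B]$. Let $\hat\theta$ minimize $\sum_i(\theta^\top X_i-a(X_i))^2$ over $\Theta_B$. Define

$$
\rho(x)=\frac sn+\frac sd\,x^\top(G+sI)^{-1}x,\qquad z(x,b)=\frac{(b-\hat\theta^\top x)^2}{\rho(x)},
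$$

$$
\Lambda(y|x)=10^{-9}B^{-5}\sup_{|b|\le B}e^{-8\gamma(z(x,b))}\phi(y-b).
$$

The smoothed density is

$$
\tilde q=\frac{\max\{q,\Lambda\}}{1+\mu},\qquad\text{where }\mu(x)=\int(\Lambda-q)_+(y|x)\,dy.
$$

Since $\int\sup_{|b|\le B}\phi_b\le1+B$, we always have $\mu\le1$.

**Lemma 3.** *On the event (4),*

$$
\mathbb E\mu(X)\le\frac1{100}\Big(H+\frac{u+\log d}n\Big)\qquad\text{and}\qquad\sup_{x,y}\log\frac{p^\star(y|x)}{\tilde q(y|x)}\le C\Gamma_u+\frac{8nH}u.
$$

*Proof.* Write $a^\star(x)=x^\top\theta^\star$ and $\Delta=\hat\theta-\theta^\star$. Suppose that the unclipped median is at distance $t$ from $a^\star(x)$. Comparing the probabilities of the half-line below it gives $\sqrt2\,h_x(q,p^\star)\ge\frac13\min\{1,t\}$. Hence $(a(x)-a^\star(x))^2\le72B^2h_x^2(q,p^\star)$. By the definition of $\hat\theta$,

$$
\Delta^\top G\Delta\le4\sum_i(a(X_i)-a^\star(X_i))^2\le288B^2S. \tag{5}
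$$

From (4) and (5) we get $\mathbb E(\Delta^\top X)^2\le B^2(576S+8\tau)/n$. We also have $n\Sigma\preceq2(1+\tau/s)(G+sI)$, which gives $\mathbb E\rho(X)\le(3s+2\tau)/n$. Therefore

$$
\mathbb E\big[\rho(X)+(\Delta^\top X)^2\big]\le1200B^2\Big(H+\frac{u+\log d}n\Big). \tag{6}
$$

For $g=b-a^\star(x)$ we have $g^2/(1+z(x,b))\le2\rho(x)+2(\Delta^\top x)^2$. Lemma 1, with $\kappa=10^{-6}B^{-5}$ and $\xi=y-a^\star(x)$, then yields

$$
\int(\Lambda-10^{-3}p^\star)_+\,dy\le10^{-7}B^{-2}\big(\rho(x)+(\Delta^\top x)^2\big).
$$

Wherever $q<10^{-3}p^\star$, we have $p^\star\le4(\sqrt{p^\star}-\sqrt q)^2$. Thus

$$
\int(10^{-3}p^\star-q)_+\,dy\le8\cdot10^{-3}\,h_x^2(q,p^\star).
$$

Adding these two bounds and using (6) proves the first claim.

For the second claim, the two terms of $\rho$ give, respectively,

$$
z(x,a^\star(x))\le\frac{4B^2n}s\qquad\text{and}\qquad z(x,a^\star(x))\le\frac ds\,\Delta^\top(G+sI)\Delta.
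$$

By (4) and (5), it follows that

$$
z(x,a^\star(x))\le576B^2\Big(1+\frac{nH}u\Big)\frac{\min\{du,T\}}s.
$$

Now use $\tilde q\ge\Lambda/2$, take $b=a^\star(x)$ in the supremum, and apply (2). ∎

### 3.3 A localized prior

We use the same $q$ and the same covariates.

**Lemma 4.** *There is a prior $\pi$ on $\mathbb R^d$, built from $q,X_1,\dots,X_n$, with the following property. For every $P\in\mathcal P$ there is a nonrandom distribution $Q$ with mean $\theta^\star$ such that $\sigma^2(x)=\mathbb E_{\theta\sim Q}((\theta-\theta^\star)^\top x)^2$ satisfies $\mathbb E\sigma^2(X)\le24D/n$ and, with probability at least $1-2e^{-u}$,*

$$
\mathrm{KL}(Q\|\pi)\le18D+3S+3u.
$$

*Proof.* If $D=B\sqrt T$, take $\pi$ and $Q$ Gaussian, as in [14], with means $0$ and $\theta^\star$ and common covariance $(B/\sqrt T)I$. Then $\mathrm{KL}(Q\|\pi)\le D/2$ and $\sigma^2\le D/T$.

Suppose now that $D=d\log(e+B^2/d)$. Let $\mathcal C$ be a $\sqrt d$-net of $\Theta_B$ with $|\mathcal C|\le(1+2B/\sqrt d)^d\le e^D$. Let $\pi$ be the uniform mixture, over $\theta_0\in\mathcal C$, of the densities

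$$
\pi_{\theta_0}(\theta)=\frac{\exp(-\|\theta-\theta_0\|^2-F(\theta))}{Z_{\theta_0}},\qquad F(\theta)=\sum_{i=1}^nh_{X_i}^2(q,p_\theta).
$$

Let $Q$ be the law of $\theta^\star+v$, where $v$ has the symmetric density

$$
\frac1Z\exp\Big(-\frac{\|v\|^2}2-\frac n4U(v)\Big),\qquad U(v)=\mathbb E\big[1-e^{-(v^\top X)^2/8}\big].
$$

*The variance of $Q$.* Let $M$ be Poisson with mean $n/4$, and let $X_1',X_2',\dots$ be independent copies of $X$. Put

$$
W_k=I+\frac14\sum_{i\le k}X_i'X_i'^\top,\qquad\omega_k=(\det W_k)^{-1/2}.
$$

By the Poisson generating function, the density of $v$ is proportional to $\mathbb E\exp(-v^\top W_Mv/2)$. So $v$ is a mixture of the laws $\mathcal N(0,W_M^{-1})$, with the mixing distribution reweighted by $\omega_M$. In particular, $\mathbb E_Q\|v\|^2\le d$ and

$$
\mathbb E\sigma^2(X)=\frac{\mathbb E[\omega_MX^\top W_M^{-1}X]}{\mathbb E\omega_M}.
$$

We bound this by a weighted form of the leave-one-out argument of [9]. Take $X=X'_{k+1}$ and $t=X^\top W_k^{-1}X\le1$. The rank-one update formulas give

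$$
\omega_kt=(1+t/4)^{3/2}\,\omega_{k+1}X^\top W_{k+1}^{-1}X.
$$

Here $(1+t/4)^{3/2}\le3/2$, and $\sum_{i\le k+1}X_i'^\top W_{k+1}^{-1}X_i'\le4d$. By exchangeability, $\mathbb E[\omega_kt]\le\frac{6d}{k+1}\mathbb E\omega_{k+1}$. Since $\Pr(M=k)/(k+1)=(4/n)\Pr(M=k+1)$, summing over $k$ gives $\mathbb E\sigma^2(X)\le24d/n$.

*The divergence.* Choose $\theta_0\in\mathcal C$ within distance $\sqrt d$ of $\theta^\star$. For $\theta=\theta^\star+v$, let $F^\star(v)=\sum_ih^2_{X_i}(p^\star,p_\theta)$. The triangle inequality gives

$$
\tfrac12F^\star(v)-S\le F(\theta)\le2F^\star(v)+2S,\qquad\tfrac12\|v\|^2-d\le\|\theta-\theta_0\|^2\le2\|v\|^2+2d.
$$

Since $e^{-t/2}\le1-t/4$ on $[0,1]$, we have $\mathbb Ee^{-F^\star(v)/2}\le e^{-nU(v)/4}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-u}$,

$$
Z_{\theta_0}\le e^{d+S}\int e^{-\|v\|^2/2-F^\star(v)/2}\,dv\le e^{d+S+u}Z.
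$$

Next, $\mathbb E_QF^\star$ is a sum of independent variables in $[0,1]$, with total mean at most $n\mathbb E\sigma^2(X)/8\le3d$. By Lemma 7, it is at most $6d+u$ with probability at least $1-e^{-u}$.

The density of $Q$ is at most $1/Z$. On these two events, therefore,

$$
\mathrm{KL}(Q\|\pi_{\theta_0})\le\log\frac{Z_{\theta_0}}Z+\mathbb E_Q\big[\|\theta-\theta_0\|^2+F(\theta)\big]\le17d+3S+3u.
$$

Passing from $\pi_{\theta_0}$ to $\pi$ adds at most $\log|\mathcal C|\le D$. ∎

### 3.4 Halving the excess risk

A stage of size $n$ uses $200n$ observations. It builds $\tilde q$ and $\pi$ from the first $n$ covariates. On the other $199n$ observations it runs the algorithm of Section 3.1, with prior $\pi$ and the conditional densities

$$
f_\theta(y|x)=\frac{\big(\sqrt{\tilde q(y|x)}+\sqrt{p_\theta(y|x)}\big)^2}{4-2h_x^2(\tilde q,p_\theta)}.
$$

Call the output $q^+$. We have $\tilde q/4\le f_\theta\le\tilde q+p_\theta$ and $\tilde q\ge q/2$. Hence $q^+$ is again positive and bounded, with finite risk.

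**Proposition 1.** *For every $u\ge s$, with probability at least $1-5e^{-u}$,*

$$
\mathcal E(q^+)\le\frac12\mathcal E(q)+C\,\frac{D+u\Gamma_u}n.
$$

*Proof.* Condition on the first $n$ covariates, and assume that (4) and the event of Lemma 4 hold. Let $m=C\Gamma_u+8nH/u$ be the bound in Lemma 3. The arithmetic–geometric mean inequality gives

$$
f_\theta\ge\sqrt{\tilde qp_\theta}\,\exp\big(\tfrac12h_x^2(\tilde q,p_\theta)\big).
$$

Since $Q$ has mean $\theta^\star$, we have $\mathbb E_Q\log p_\theta=\log p^\star-\sigma^2/2$ for every label. Define $f$ by

$$
\log f=\tfrac12\log(\tilde qp^\star)-\tfrac14\sigma^2(x)+\tfrac12\mathbb E_Qh_x^2(\tilde q,p_\theta).
$$

Then $\log f\le\mathbb E_Q\log f_\theta$. Also $f\le e^{m/2+2}\inf_\theta f_\theta$, because $f_\theta\ge\tilde q/4$. Lemma 2 and the bound $\mathrm{KL}(Q\|\pi)\le18D+6nH+6u$ give, with probability at least $1-e^{-u}$,

$$
\mathbb E\log\frac f{q^+}\le\frac{2\,\mathrm{KL}(Q\|\pi)+(m+6)u}{199n}\le\frac{20}{199}H+C\,\frac{D+u\Gamma_u}n. \tag{7}
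$$

From $\tilde q\ge q/(1+\mu)$ we get $\mathcal E(\tilde q)\le\mathcal E(q)+\mathbb E\mu$ and $h_x^2(q,\tilde q)\le\mu(x)/2$. The triangle inequality along $q,\tilde q,p_\theta,p^\star$ gives

$$
\mathbb E\,\mathbb E_Qh_X^2(\tilde q,p_\theta)\ge\frac H3-\frac{\mathbb E\mu}2-\frac{\mathbb E\sigma^2}8.
$$

By Lemmas 3 and 4, it follows that

$$
\mathbb E\log\frac{p^\star}f\le\frac12\mathcal E(q)+\mathbb E\mu+\mathbb E\sigma^2-\frac H6\le\frac12\mathcal E(q)-\frac H7+C\,\frac{D+u}n.
$$

Add this to (7) and use $20/199<1/7$. ∎

*Proof of Theorem 1.* Start from the density proportional to $\sup_{|b|\le B}\phi_b$, whose excess risk is at most $\log(1+B)$. Let $n_j=\lfloor(2/3)^jT/400\rfloor$. Let $J$ be the largest $j\ge1$ with $n_j\ge1$, or $J=0$ if there is none.

Run stages of sizes $n_J,\dots,n_1$, in this order, on disjoint parts of the sample. This is possible because $\sum_j200n_j\le T$. Apply Proposition 1 to the stage of size $n_j$, conditionally on the earlier stages, with $u_j=L+j+2$. The total failure probability is at most $\sum_j5e^{-u_j}\le\delta$.

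We have $2^{-J}\le600/T$ and $n_j\ge(2/3)^jT/800$. By (2), $u_j\Gamma_{u_j}\le(j+3)^2L\Gamma_L$. Therefore

$$
\mathcal E(\hat p)\lesssim\frac{\log(1+B)}T+\sum_{j\ge1}\Big(\frac34\Big)^j(j+3)^2\,\frac{D+L\Gamma_L}T\lesssim\frac{D+L\Gamma_L}T.\qquad∎
$$

## 4 Lower bounds for Gaussian conditional density estimation

In this section $e_1,\dots,e_d$ is the standard basis, and

$$
w=\frac L{32T},\qquad N=\lfloor d_\delta\rfloor.
$$

Note that $Nw\le1/32$. As in [15], our lower bounds on deviations use events of probability about $\delta$ on which the sample appears to come from another distribution.

**Lemma 5.** *If $\mathrm{KL}(P_0\|P)\le4w$, then any event that has probability at least $1/2$ when the sample is drawn from $P_0$ has probability greater than $\delta$ when it is drawn from $P$.*

*In particular, suppose that finitely many $P_j\in\mathcal Q$ satisfy this condition, and that every $q$ has $\mathcal E_{P_j}(q)\ge\varepsilon$ for at least half of the indices $j$. Then $\mathfrak M(\mathcal Q)\ge\varepsilon$.*

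*Proof.* The divergence between the laws of the two samples is at most $L/8$. By (3), the probability under $P$ is at least $\frac14e^{-L/4}$, which exceeds $e^{-L}$ because $L\ge\log8$. For the second claim, averaging gives an index $j$ such that $\{\mathcal E_{P_j}(\hat p)\ge\varepsilon\}$ has probability at least $1/2$ under $P_0$. ∎

**Lemma 6.** *(a) For every $R>0$ there is a finite set $\mathcal B_R\subset[-R,R]$ such that every density $q$ on $\mathbb R$ satisfies $\mathrm{KL}(\phi_b\|q)\ge c\log(1+R^2)$ for at least half of the points $b\in\mathcal B_R$.*

*(b) For every density $q$ and every $t\in\mathbb R$,*

$$
\int\phi_t\log\frac q\phi\le2e^{t^2/2}\sqrt{\mathrm{KL}(\phi\|q)}.
$$

*Proof.* (a) For $R\le100$, take $\{-R,R\}$. By the triangle inequality for $h$, one of the two divergences is at least $\frac12(1-e^{-R^2/2})$.

For $R>100$, take $k=\lfloor R\rfloor$ points with spacing $2$. At least half of the disjoint intervals $(b-1,b+1)$ have $q$-mass at most $2/k$. For these, (3) gives $\mathrm{KL}(\phi_b\|q)\ge\frac23\log(k/2)-\log2$.

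(b) Since $\log r\le2(\sqrt r-1)$, the integral is at most $2\int(\phi_t/\sqrt\phi)(\sqrt q-\sqrt\phi)$. Apply the Cauchy–Schwarz inequality, using $\int\phi_t^2/\phi=e^{t^2}$ and $2h^2\le\mathrm{KL}$. ∎

For a conditional density $q$, we write

$$
k_i=\mathrm{KL}(\phi\|q(\cdot|e_i)),\qquad K=\sum_{i=1}^Nk_i.
$$

### 4.1 Well-specified distributions

**Proposition 2.** *We have*

$$
\mathfrak M(\mathcal P_0)\gtrsim\frac{D+L\log(eB)+L\min\{\log(e+d_\delta),B^2\}}T.
$$

*Proof.* We treat the three terms separately.

*First term.* Let $X$ equal each of $e_1,\dots,e_k$ with probability $\beta$, and $0$ otherwise. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\mathcal B_R$, and set the other coordinates to zero. Choose the parameters as follows.

- If $B^2\ge d$, take $k=d$, $\beta=1/(10T)$ and $R=B/\sqrt d$.
- If $B^2<d$, take $k=\lfloor\min\{d,B\sqrt T\}\rfloor$, $\beta=1/k$ and $R=\frac15\sqrt{k/T}$.

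In both cases $\theta\in\Theta_B$ and $k\beta\log(1+R^2)\gtrsim D/T$. Moreover, replacing $\theta_i$ by $0$ changes the law of the sample by at most $1/10$ in total variation. In the first case, this is because $e_i$ is observed with probability at most $T\beta$. In the second, Pinsker's inequality bounds the change by $\sqrt{T\beta R^2/4}$.

Call $i$ *bad* if $\mathrm{KL}(\phi_{\theta_i}\|\hat p(\cdot|e_i))\ge c\log(1+R^2)$. If the sample is generated with $0$ in place of $\theta_i$, then $\hat p$ is independent of $\theta_i$, and $i$ is bad with probability at least $1/2$ by Lemma 6(a). Under the true law it is therefore bad with probability at least $2/5$.

It follows that at least $k/5$ indices are bad with probability at least $1/4>\delta$. On this event $\mathcal E(\hat p)\gtrsim D/T$. By averaging, the same holds for some fixed $\theta$.

*Second term.* Under $P_0$, let $X=0$ and $Y\sim\phi$. For $b\in\mathcal B_B$, let $P_b\in\mathcal P_0$ have parameter $be_1$, with $X=e_1$ with probability $w$ and $X=0$ otherwise. Then $\mathrm{KL}(P_0\|P_b)=-\log(1-w)\le2w$. Lemmas 5 and 6(a) give $\mathfrak M(\mathcal P_0)\ge cw\log(1+B^2)$.

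*Third term.* If $N<16e$, the second term suffices. Otherwise put $t^2=\min\{B^2,\log(N/16)\}\ge1$.

Under $P_0$, let $X$ equal each of $e_1,\dots,e_N$ with probability $w/t^2$, and $0$ otherwise, and let the parameter be $0$. To obtain $P_j\in\mathcal P_0$, move mass from the origin until $e_j$ has probability $w$, and change the parameter to $te_j$. The point $e_j$ contributes at most $w/2$ to $\mathrm{KL}(P_0\|P_j)$, and the origin contributes at most $2w$.

If $K=\infty$, then $\mathcal E_{P_j}(q)=\infty$ for all but at most one $j$. Otherwise at least half of the indices have $k_j\le2K/N\le K/2$. For these, Lemma 6(b) and $e^{t^2}\le N/16$ give

$$
\mathcal E_{P_j}(q)\ge\frac w{t^2}(K-k_j)+w\,\mathrm{KL}(\phi_t\|q(\cdot|e_j))\ge w\Big(\frac K{2t^2}+\frac{t^2}2-\sqrt{\frac K2}\Big)\ge\frac{wt^2}4.
$$

Lemma 5 completes the proof. ∎

### 4.2 Misspecified distributions

In the last construction the mean of the labels at $e_j$ is at most $B$, because the model is correct. Without that restriction we can place the labels further out, where a small change of the parameter gains much more likelihood.

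**Proposition 3.** *We have $\mathfrak M(\mathcal P)\gtrsim L\gamma(d_\delta)/T$.*

*Proof.* Under $P_0$, let $X$ equal each of $e_1,\dots,e_N$ with probability $w$, and $0$ otherwise. Let $Y\sim\phi$ be independent of $X$. For $t\ge0$, let $P_j'$ be the law with $X=e_j$ and $Y\sim\phi_t$, and define

$$
P_j=(1-w)P_0+wP_j'. \tag{8}
$$

For every $t$ we have $\mathrm{KL}(P_0\|P_j)\le-\log(1-w)\le2w$.

The comparator $\theta=ae_j$, with $a=\min\{B,t/2\}$, satisfies

$$
\mathbb E_{P_j}\log\frac{p_\theta}\phi=-(1-w)w\frac{a^2}2+w\Big(at-\frac{a^2}2\Big)\ge\frac{wat}2\ge\frac w4\min\{t^2,Bt\}.
$$

If $K=\infty$, then $q$ has infinite risk under every $P_j$. Otherwise, Lemma 6(b) gives

$$
\mathbb E_{P_j}\log\frac\phi q\ge(1-w)wK-2we^{t^2/2}\sqrt{k_j}.
$$

Adding the last two displays, we obtain

$$
\mathcal E_{P_j}(q)\ge w\Big(\frac14\min\{t^2,Bt\}+\frac K2-2e^{t^2/2}\sqrt{k_j}\Big). \tag{9}
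$$

Take $t^2=\log N$. At least half of the indices have $k_j\le2K/N$, and for these the last two terms sum to at least $K/2-2\sqrt{2K}\ge-4$. Since $\log(e+d_\delta)\le t^2+2$, we have $\min\{t^2,Bt\}\ge\gamma(d_\delta)-2$.

Lemma 5 now gives $\mathfrak M(\mathcal P)\ge w(\gamma(d_\delta)/4-5)$. Proposition 2 gives $\mathfrak M(\mathcal P)\gtrsim w$, and the two bounds together imply the claim. ∎

### 4.3 The minimax rates

**Theorem 2.** *For all $d\ge1$, $B\ge1$, $\delta\le1/8$ and $T\ge\max\{d,L\}$,*

$$
\mathfrak M(\mathcal P)\asymp\frac{D+L\big(\log(eB)+\gamma(d_\delta)\big)}T,
$$

$$
\mathfrak M(\mathcal P_0)\asymp\frac{D+L\big(\log(eB)+\min\{\log(e+d_\delta),B^2\}\big)}T.
$$

*Proof.* The lower bounds are Propositions 2 and 3. Theorem 1 with $s=L$ gives the first upper bound. It also gives the second when $B^2\ge\log(e+d_\delta)$, since the two expressions then coincide.

In the remaining case we use least squares over $\Theta_B$. Let $v=\hat\theta-\theta^\star$ be its error, let $\xi_i$ be the standard normal noise variables, and let $G=\sum_{i\le T}X_iX_i^\top$. Put

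$$
\alpha=\frac D{B^2},\qquad\zeta=\Big\|(G+\alpha I)^{-1/2}\sum_i\xi_iX_i\Big\|.
$$

Given the covariates, $\zeta$ is a $1$-Lipschitz function of the noise, and $\mathbb E\zeta^2\le\min\{d,T/\alpha\}\le D$. By Gaussian concentration, $\zeta\le\sqrt D+\sqrt{2u}$ with probability at least $1-e^{-u}$. Optimality of $\hat\theta$ gives

$$
v^\top Gv\le2\sum_i\xi_iv^\top X_i\le2\zeta\sqrt{v^\top Gv+4D},
$$

so $v^\top Gv\le4\zeta^2+4D$. Taking $u=L+1$ and applying Lemma 7, we get, with probability at least $1-\delta$,

$$
\mathcal E(p_{\hat\theta})=\frac12v^\top\Sigma v\lesssim\frac{D+B^2(L+\log d)}T. \tag{10}
$$

In the present case $B^2\log d\le\log^2(e+d)\lesssim\sqrt d\le D$, which finishes the proof. ∎

We now compare Theorem 2 with (1). The term $D/T$ is at most of the order of the in-expectation bound of [16], so the factor $\sqrt T$ inside the first logarithm of (1) can always be dropped. The factor $\log T$ in the second term is sometimes necessary. For example, it is needed when $d_\delta$ is at least a fixed positive power of $T$ and $B\ge\sqrt{\log T}$.

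The theorem also shows that the bound in [13, Example 2] cannot hold as stated. Take $d=1$ and $L=\log B=\sqrt T$. Then (1) is $O(\log T/\sqrt T)$, whereas $\mathfrak M(\mathcal P_0)\gtrsim1$.

The computation in [13, Appendix C] requires an equal mixture of the Gaussians centered at the two endpoints to dominate every model density up to a constant. This fails between the endpoints when $B$ is large. The general conversion in [13, Theorem 1] is unaffected.

Finally, both rates in Theorem 2 are of order $D/T$ at constant confidence. For $B=1$, $L=d$ and $T=d^2$, their ratio is of order $\sqrt{\log d}$. This gap does not come from heavy tails: the distributions (8) with $t^2=\log N$ satisfy $\mathbb Ee^{Y^2/4}\le2$.

### 4.4 One estimator for all confidence levels

The estimator in [13] does not use $\delta$, whereas the choice $s=L$ does. The next result determines the cost of not knowing $\delta$. It is the counterpart of Mourtada's result [15] for discrete distributions.

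**Theorem 3.** *Let $\varepsilon_\delta=\big(D+L(\log(eB)+\gamma(L))\big)/T$.*

*(a) There is one estimator such that, for every $P\in\mathcal P$ and every $\delta\in[e^{-T},1/8]$, its excess risk is at most $C\varepsilon_\delta$ with probability at least $1-\delta$.*

*(b) Let $A\ge1$. Suppose that an estimator has excess risk at most $AD/T$ with probability at least $7/8$ under every $P\in\mathcal P_0$. Then, for every $\delta\in[e^{-T},1/8]$, there is $P\in\mathcal P$ under which its excess risk is at least $c_A\varepsilon_\delta$ with probability greater than $\delta$. Here $c_A>0$ depends only on $A$.*

*Proof.* (a) Apply Theorem 1 with $s=1$. If $L\ge d^{1/4}$, then $\gamma(dL)\le\gamma(L^5)\le5\gamma(L)$. Otherwise $L\gamma(dL)\le d^{1/4}\log(e+d^2)\lesssim D$.

(b) Proposition 2 supplies the terms $D$ and $L\log(eB)$. These suffice if $L\le(512AB)^4$ or if $\gamma(L)$ is below a large absolute constant, so assume that neither holds.

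Use the distributions (8) with $t^2=\frac14\log L$. The distribution $P_0$ is well specified, and $\mathcal E_{P_0}(\hat p)\ge wK$. Thus $K\le32AD/L$ with probability at least $7/8$ under $P_0$.

Since $D\le2dB$ and $D\le B\sqrt T$, we have

$$
LN\ge\tfrac12\min\{dL,T\}\ge\frac{D\sqrt L}{4B}.
$$

On the event above, at least three quarters of the indices therefore satisfy

$$
k_j\le\frac{4K}N\le\frac{512AB}{\sqrt L}\le L^{-1/4}.
$$

Hence, for some fixed $j$, the event $\{k_j\le L^{-1/4}\}$ has probability at least $1/2$ under $P_0$. By Lemma 5, it has probability greater than $\delta$ under $P_j$. On this event, (9) gives

$$
\mathcal E_{P_j}(\hat p)\ge w\big(\tfrac14\min\{t^2,Bt\}-2\big)\gtrsim\frac{L\gamma(L)}T.\qquad∎
$$

Since $\varepsilon_{1/8}\lesssim D/T$, the estimator in (a) meets the hypothesis of (b).

The separation is already visible for $d=B=1$. If the model is correct, least squares attains $L/T$ at every confidence level, by (10). Under misspecification, $L/T$ remains attainable at each given level. The best bound that holds for one estimator at all levels is of order $L\sqrt{\log(e+L)}/T$.

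## 5 Computational complexity and additional remarks

The other generalized linear model treated in [13] is logistic regression, where $y\in\{-1,1\}$ and $p_\theta(y|x)=(1+e^{-y\theta^\top x})^{-1}$. In this section $\mathcal E$ refers to that model, again with $\|X\|\le1$ and $\theta\in\Theta_B$.

Ordinary exponential weights can be run in polynomial time here because its posterior is log-concave [8, 10]. It is suggested in [13, Section 7] that the shifted algorithm can be implemented in a similar way. However, the factors $p_\theta+\hat p_t$ are not log-concave in $\theta$. We show that, under a hardness assumption, no other implementation can succeed.

We rely on a theorem of Daniely [7, Assumption 1.2 and Theorem 1.4]. His assumption is that there are $c>0$ and $\eta_0\in(0,1/2)$ for which the following holds for every $r$, with $k=\log^rn$. No polynomial-time algorithm distinguishes random $k$-XOR formulas with $n$ variables and $n^{ck}$ constraints from formulas in which a fraction $1-\eta_0$ of the constraints can be satisfied.

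Under this assumption, for every $\nu>0$, no polynomial-time learner, proper or improper, achieves classification error at most $1/4$ on all distributions $\mathcal D$ on $\{\pm1\}^d\times\{\pm1\}$ that satisfy

$$
\mathcal D(y\,v^\top x\le1)\le2^{-\log^{1-\nu}d}\quad\text{for some }v\text{ with }\|v\|_1\le\mathrm{poly}(d). \tag{11}
$$

Call an estimator *efficient* if it can be trained and evaluated in time polynomial in $d$, $B$ and $T$.

**Theorem 4.** *Suppose that Daniely's assumption holds. Fix $\nu\in(0,1)$ and a polynomial $T=T(d,B)\ge d$, and put $\beta=2^{-\log^{1-\nu}(dB)}$. No efficient estimator for logistic regression satisfies*

$$
\Pr\big(\mathcal E_P(\hat p)>1/10\big)\le e^{-\beta T}
$$

*for all large $d$, all $B\ge1$ and all distributions $P$.*

*Proof.* Suppose that such an estimator exists. Let $\mathcal D$ and $v$ satisfy (11) with $\nu/2$ in place of $\nu$, where $\|v\|_1\le W$ for a polynomial $W=W(d)\ge1$. Put $\eta=2^{-\log^{1-\nu/2}d}$ and $E=\{y\,v^\top x\le1\}$.

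Rescale by setting $X=x/d$, $\theta=5dv$ and $B=5dW$. The loss of $p_\theta$ is at most $e^{-5}$ outside $E$, and at most $2B$ on $E$.

For the analysis only, let $P$ have density proportional to $\mathbf 1_{E^c}+B^{-1}\mathbf 1_E$ with respect to $\mathcal D$. For large $d$ we have $P(E)\le2\eta/B$, so the risk of $p_\theta$ under $P$ is at most $e^{-5}+4\eta$. Also, $d\mathcal D/dP$ is at most $1$ outside $E$ and at most $B$ on $E$.

Run the estimator on $T$ observations from $\mathcal D$. By Markov's inequality, with probability at least $9/10$ at most $10\eta T$ of them lie in $E$. On such samples, the likelihood ratio of $\mathcal D^T$ to $P^T$ is at most $B^{10\eta T}$. Hence

$$
\Pr_{\mathcal D}\big(\mathcal E_P(\hat p)>1/10\big)\le\frac1{10}+\exp\big(T(10\eta\log B-\beta)\big).
$$

Since $B$ is polynomial in $d$, we have $\eta\log B=o(\beta)$ and $\beta T\to\infty$. The right-hand side is therefore at most $1/5$ for large $d$.

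Now predict the label that $\hat p$ considers more likely. Each mistake has logarithmic loss at least $\log2$. With probability at least $4/5$, the classification error under $\mathcal D$ is thus at most

$$
\eta+\frac{1/10+e^{-5}+4\eta}{\log2}\le\frac14.
$$

This contradicts Daniely's theorem. ∎

For $T=(dB)^2$ and $\log(1/\delta)=\beta T$, the expression (1) tends to zero as $d$ grows, uniformly in $B$. Under the assumption, the logistic bound of [13] therefore cannot be attained in time polynomial in $d$, $B$, $T$ and $\log(1/\delta)$. The reduction uses the fact that a very small failure probability forces robustness to corrupted observations. Georgiev and Hopkins [11] use a related idea for private algorithms.

Theorem 4 does not exclude running times polynomial in $1/\delta$. We have not optimized the constants in Theorems 1–3, and we make no claim that the estimator of Section 3 is efficient.

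## Appendix: Auxiliary lemma

**Lemma 7.** *Let $u\ge1$. Each of the following holds with probability at least $1-e^{-u}$.*

*(a) For independent $\xi_i\in[0,1]$, we have $\sum_i\xi_i\le2\sum_i\mathbb E\xi_i+u$.*

*(b) For i.i.d. $X_1,\dots,X_n$ in the unit ball of $\mathbb R^d$ and $\tau=8(u+\log d)$, we have $n\Sigma\preceq2\big(\sum_iX_iX_i^\top+\tau I\big)$.*

*Proof.* Part (a) follows from $e^\xi\le1+2\xi$ on $[0,1]$ and Markov's inequality.

For (b) we use the matrix Chernoff bound [17, Theorem 1.1]. It implies that if independent positive semidefinite $d\times d$ matrices have norm at most $1/\tau$ and their expectations sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-\tau/8}$.

Put $M=n\Sigma+\tau I$. Apply the bound to the matrices $M^{-1/2}X_iX_i^\top M^{-1/2}$, together with $\lceil\tau\rceil$ copies of the deterministic matrix $\tau M^{-1}/\lceil\tau\rceil$. This gives $\sum_iX_iX_i^\top+\tau I\succeq M/2\succeq n\Sigma/2$. ∎
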